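# Closure under Composition in Deep RKHM and the Price of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a deep RKHM is a vector in a reproducing kernel Hilbert $C^*$-module. It also induces a Perron–Frobenius operator, whose norm controls generalization. We ask for which kernels this operator is bounded for every layer. When the layers share a kernel, this amounts to asking which reproducing kernel spaces are closed under composition. In dimension at least two, assuming only continuity and interpolation at two points, we prove that these are exactly the spaces of real, complex, or quaternionic affine maps. Dimension one is an exception. When the kernels vary and locally represent affine maps, we show that a layer with $m$-dimensional input forces the next kernel to be smoother by $(m-1)/2$ derivatives. Matérn kernels attain this gap exactly.

## 1 Introduction

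Deep kernel methods compose functions taken from reproducing kernel spaces [2, 3]. Hashimoto, Ikeda, and Kadri [1] introduced deep RKHM, whose layers are maps between matrix algebras. They bounded its Rademacher complexity by the norms of the Perron–Frobenius operators of the layers. Related operator bounds have since been developed for multitask networks [4].

Such a bound applies only to layers whose operators are bounded. Boundedness has mostly been studied for a given map and a given family of kernels. Gaussian and related analytic kernels admit only affine maps [5, 6], whereas Sobolev spaces admit sufficiently regular diffeomorphisms [7]. See [8] for a recent account.

In deep RKHM, the map is itself learned from a reproducing kernel space, so the kernels determine both the layers and the spaces on which they act. This raises a question that, to our knowledge, has not been studied: **can the kernels be designed so that every layer has a bounded Perron–Frobenius operator?**

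We obtain the following results, which Table 1 places among earlier ones.

- We classify the continuous, two-point interpolating kernels whose spaces are closed under composition in dimension $m\ge2$. No differentiability, separability, or translation invariance is assumed.
- We deduce that, for a shared kernel satisfying the independence condition of [1], there is a ball of layers in which the generic layer has an unbounded operator.
- For layer-dependent kernels, we find the sharp rate at which smoothness must grow with depth.

| Kernels | Dimension | Result |
|---|---|---|
| Gaussian and related analytic kernels [5, 6] | any | only affine maps act boundedly |
| Smooth, with a condition on jets [9] | any | expanding periodic points prevent boundedness |
| Sobolev of order $s>3/2$ [10] | $1$ | the space is closed under composition |
| Continuous, two-point interpolating (Theorem 4.1) | $\ge2$ | closed under composition if and only if affine |
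| Layer-dependent (Theorems 5.1 and 5.2) | $m$ | sharp smoothness gap $(m-1)/2$ |

*Table 1: Boundedness of composition on reproducing kernel spaces.*

## 2 Preliminaries

### 2.1 RKHM and vector-valued RKHS

A *vvRKHS* is a real Hilbert space $\mathcal H$ of maps between Euclidean spaces whose evaluations $E(x)h=h(x)$ are bounded. All kernels in this paper are continuous, which means that $x\mapsto E(x)$ is norm continuous. We call $\mathcal H$ *$n$-point interpolating* if its elements take arbitrary values at any $n$ distinct points.

Let $\mathcal A$ be a unital $*$-subalgebra of $\mathbb R^{d\times d}$ or $\mathbb C^{d\times d}$, regarded as a real Euclidean space. The real case corresponds to the real-valued layers of [1]. Let $k$ be an $\mathcal A$-valued positive definite kernel with feature map $\phi(x)=k(\cdot,x)$. Its RKHM $\mathcal M$ is the completion of the sums $\sum_i\phi(x_i)c_i$, $c_i\in\mathcal A$, under $\langle\phi(x)c,\phi(y)c'\rangle_{\mathcal M}=c^*k(x,y)c'$. The inner product $\operatorname{Re}\operatorname{tr}\langle f,g\rangle_{\mathcal M}$ gives an equivalent norm and makes $\mathcal M$ a vvRKHS.

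To make Perron–Frobenius operators well defined, [1, Lemma 2.7] assumes that the vectors $\phi(x)$ are *$\mathcal A$-linearly independent*: for distinct $x_i$, the relation $\sum_i\phi(x_i)c_i=0$ forces all $c_i=0$. Each Gram matrix then acts injectively, hence bijectively, on $\mathcal A^n$. Thus $\mathcal M$ is $n$-point interpolating for every $n$.

### 2.2 Perron–Frobenius and composition operators

For kernels $k_1,k_2$ with values in a common algebra, the Perron–Frobenius operator of a map $f$ is the $\mathcal A$-linear map with $P_f\phi_1(x)=\phi_2(f(x))$. The composition operator is $C_fg=g\circ f$. An operator that is ill defined or unbounded is given norm $\infty$. The next lemma is the module version of a standard fact [11, Chapter 5].

**Lemma 2.1.** *The module norm $\|P_f\|$ and the Hilbert norm $\|C_f\|$ both equal the least $B$ such that*
$$[k_2(f(x_i),f(x_l))]_{i,l}\preceq B^2[k_1(x_i,x_l)]_{i,l}\tag{1}$$
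*for all finite samples. They are finite if and only if $C_f\mathcal M_2\subset\mathcal M_1$. For any pair of vvRKHSs, $\|C_f\|$ is lower semicontinuous under pointwise convergence of $f$.*

In particular, $\|P_f\|$ does not depend on the ambient algebra.

**Notation.** Dimensions are real dimensions. We write $\Delta_v\Phi(z)=\Phi(z+v)-\Phi(z)$ and $J_xh=(h(x),Dh(x))$. A set is *residual* if it contains a countable intersection of dense open sets. Appendix A contains the proofs.

## 3 Admissible Layers

Let $\mathcal A_0,\dots,\mathcal A_L$ be algebras as above, and put $m_j=\dim\mathcal A_j$. Let $k_j$ be an $\mathcal A_j$-valued kernel on $\mathcal A_{j-1}$, with RKHM $\mathcal M_j$. A deep RKHM is a composition $f_L\circ\cdots\circ f_1$ with $f_j\in\mathcal M_j$. The hypothesis class of [1] imposes $\|P_{f_j}\|\le B_j$ for $j<L$.

**Definition 3.1.** A layer $f$ is *admissible* if $\|C_f\|<\infty$. It is *stable* if $\|C_{f'}\|$ is uniformly bounded for $f'$ in a norm neighborhood of $f$. The open set of stable layers is denoted by $\mathcal G$.

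For a shared kernel, all layers are admissible exactly when the space is closed under composition.

**Example 3.2.** Let $V=\mathbb R^m$, and let $\mathbb D\subset\operatorname{End}(V)$ be a unital subalgebra isomorphic to $\mathbb R$, $\mathbb C$, or $\mathbb H$. The space
$$\operatorname{Aff}_{\mathbb D}=\{x\mapsto Ax+b\mid b\in V,\ A\text{ commutes with }\mathbb D\}$$
is two-point interpolating and closed under composition.

## 4 Rigidity for a Shared Kernel

We show that Example 3.2 exhausts the possibilities.

**Theorem 4.1.** *Let $V=\mathbb R^m$ with $m\ge2$. Let $\mathcal H$ be a two-point interpolating vvRKHS of maps $V\to V$ with a continuous kernel. The following are equivalent.*

1. *$\mathcal H$ is closed under composition.*
2. *The admissible layers are residual in $\mathcal H$.*
3. *The stable layers are dense in $\mathcal H$.*
4. *$\mathcal H=\operatorname{Aff}_{\mathbb D}$ for some $\mathbb D$.*

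Affine maps cannot take arbitrary values at three collinear points. Also, the sets $\{f\mid\|P_f\|\le B\}$ are closed, and their interior points are stable. This gives the following consequence.

**Corollary 4.2.** *Let $\dim\mathcal A\ge2$. Let $k$ be a continuous $\mathcal A$-valued kernel on $\mathcal A$ with $\mathcal A$-linearly independent features, used in two consecutive layers. Then $\mathcal M$ contains an open ball in which $\{f\mid\|P_f\|\le B\}$ is nowhere dense for every $B$. In particular, $g\circ f\notin\mathcal M$ for some $f,g\in\mathcal M$.*

**Remark 4.3.** The dimension, interpolation, and Hilbert space assumptions are all needed.

- For $m=1$, the space $H=\mathbb R\oplus H^2(\mathbb R)$ is closed under composition, by Theorem 5.2.
- The maps $(h_1(x_1),\dots,h_m(x_m))$ with $h_i\in H$ are closed under composition and separate points. They are not two-point interpolating.
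- The Banach space $C_b^1(V;V)$ is closed under composition and interpolates all finite data.

For the rest of this section, $\mathcal H$ is as in Theorem 4.1 and $\mathcal G$ is dense. We regard $E$ as a map into the Hilbert space $Z$ of Hilbert–Schmidt operators $\mathcal H\to V$. The theorem follows from six lemmas, which exploit the identity
$$E(f(x))=E(x)C_f.\tag{2}$$

### 4.1 Automatic differentiability

Subtracting two nearby compositions already forces some regularity.

**Lemma 4.4.** *$E$ is locally Lipschitz on a dense open set.*

**Lemma 4.5.** *$E$ is $C^1$ on $V$. If it is $C^r$ on one ball, for an integer $r\ge1$, then it is $C^r$ on $V$. There is an algebra $\mathbb D$ as in Example 3.2, with commutant $\mathfrak a$, such that $J_x\mathcal H\subset V\times\mathfrak a$ for all $x$. Equality holds on a dense open set.*

Call $x$ *regular* if $E$ is differentiable at $x$ and $J_x\mathcal H=V\times\mathfrak a$. Fix a regular point $p$. Let $\Sigma$ be the semigroup of matrices $DF(p)$, where $F$ is a finite composition of stable layers with $F(p)=p$. Every such $F$ belongs to $\mathcal H$ and is admissible.

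**Lemma 4.6.** *$\Sigma$ contains every invertible element of $\mathfrak a$. If $E$ is not $C^\infty$, then $\Sigma$ also contains every matrix of rank one.*

### 4.2 Smooth kernels

For smooth kernels, an expanding fixed point limits the possible Taylor expansions.

**Lemma 4.7.** *If $E$ is $C^\infty$, then $\mathcal H=\operatorname{Aff}_{\mathbb D}$.*

### 4.3 Nonsmooth kernels

For nonsmooth kernels, we magnify $E$ at scales where polynomials approximate it poorly. Let $\Phi$ be a continuous map from $V$ to a real Hilbert space. We say that a matrix $A$ *acts on $\Phi$ modulo degree $N$* if there is $B_A$ such that
$$\Big\|\int\Phi(Az+b)\,d\mu(z)\Big\|\le B_A\Big\|\int\Phi\,d\mu\Big\|\tag{3}$$
for all $b\in V$ and all finitely supported signed measures $\mu$ annihilating polynomials of degree at most $N$.

**Lemma 4.8.** *If $E$ is not $C^\infty$, there are an integer $N$ and a nonpolynomial $\Phi$ on which every $A\in\Sigma$ acts modulo degree $N$.*

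**Lemma 4.9.** *Let $m\ge2$. If the identity and all matrices of rank one act on $\Phi$ modulo degree $N$, then $\Phi$ is a polynomial.*

## 5 Smoothness Bound for Layer-Dependent Kernels

### 5.1 Bound for two layers

Define the *smoothness* $\nu(k)\in[0,\infty]$ as the supremum of those $\alpha$ for which the feature map is of Hölder class $C^\alpha$ on some ball.

We say that $k$ *locally represents affine maps* if, on each ball, every affine map agrees with an element of its RKHM. This holds for $k=\tilde kI$ when $\tilde k$ is a Laplacian, Matérn, or Wendland kernel. It holds for any kernel after adding $(1+\langle x,y\rangle)I$.

**Theorem 5.1.** *Suppose that $k_1$ locally represents affine maps and that every $f\in\mathcal M_1$ is admissible. Then*
$$\nu(k_2)\ge\nu(k_1)+\frac{m_0-1}{2}.$$

Let $\kappa_\nu$ be the Matérn kernel of order $\nu>0$ on $\mathbb R^m$. The RKHS of $1+\kappa_\nu$ is $\mathbb R\oplus H^{\nu+m/2}(\mathbb R^m)$. By the sharp Sobolev embedding, its smoothness is $\nu$.

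**Theorem 5.2.** *Let $k_j=(1+\kappa_{\nu_j})I$ for $j=1,2$, and assume $s:=\nu_1+m_0/2>3/2$. Every $f\in\mathcal M_1$ is admissible if and only if $\nu_2\ge\nu_1+(m_0-1)/2$. In that case, with $C$ independent of $f$,*
$$\|P_f\|\le C(1+\|f\|_{\mathcal M_1})^{s-1/2}.$$

The condition $s>3/2$ is automatic when $m_0\ge3$.

### 5.2 Bound for deep RKHMs

Applying the two theorems to consecutive layers gives the price of depth.

**Corollary 5.3.** *Suppose that $k_1,\dots,k_{L-1}$ locally represent affine maps and that all their layers are admissible. Then*
$$\nu(k_L)\ge\nu(k_1)+\frac12\sum_{j=0}^{L-2}(m_j-1).$$
*Matérn kernels attain equality for every $\nu_1>0$ with $\nu_1+m_0/2>3/2$.*

**Remark 5.4.** For full real matrix algebras, the required increase is $(L-1)(d^2-1)/2$. A single layer on $28\times28$ inputs costs $391.5$ derivatives. Once this price is paid, Theorem 5.2 places every norm ball of layers inside a class $\{\|P_f\|\le B\}$. The Rademacher bound of [1, Corollary 4.7] then covers all networks with bounded layer norms.

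## 6 Connection and Comparison with Existing Studies

### 6.1 Comparison to rigidity for smooth kernels

The results in [5, 6] describe every bounded composition operator for particular analytic kernels. Ishikawa [9] treats general spaces of smooth functions through their jets at periodic points, and the first step of Lemma 4.7 is his argument. These methods start from smoothness. In Theorem 4.1 the kernel is only continuous, and most of the work lies in deriving smoothness.

### 6.2 Connection with superposition operators

Bourdaud, Moussai, and Sickel [10] characterized the functions of one variable that act on Sobolev spaces of order $s>3/2$. Their theorem supplies the one-dimensional exception, and we use it to prove Theorem 5.2. Theorem 4.1 shows that no redesign of the Hilbert space extends this closure property to interpolating spaces in several variables.

The exponent $(m-1)/2$ is the classical smoothing order of the Radon transform [12]. It also appears in approximation by ridge functions [13].

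### 6.3 Connection with other obstructions

Schölpple and Steinwart [14] found smoothness gaps that are necessary for an RKHS to fit between two prescribed Banach spaces. Theorem 4.1 prescribes no function space that $\mathcal H$ must contain.

Our proof borrows the scaling method of Simon [15] and the Day–Dixmier device of averaging a Hilbert norm with an invariant mean. The Taylor term argument in Lemma 4.7 resembles Cartan's prolongations. The uniform boundedness arguments follow a pattern familiar from Katznelson's work on operating functions.

## 7 Conclusion and Limitations

In dimension at least two, no shared continuous kernel that interpolates finite data makes all layers admissible. Different kernels can do so, at a sharp cost in smoothness.

These results do not contradict the bounds of [1], which are stated for admissible layers. They concern the global operator, not its restriction to a training sample. Theorem 4.1 treats maps on the whole space and does not classify spaces that fail two-point interpolation. We do not know whether Theorem 5.1 holds for all interpolating kernels without the assumption on affine maps.

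## References

[1] Y. Hashimoto, M. Ikeda, H. Kadri. Deep learning with kernels through RKHM and the Perron–Frobenius operator. arXiv:2305.13588.

[2] B. Bohn, C. Rieger, M. Griebel. A representer theorem for deep kernel learning. *JMLR* 20, 2019.

[3] P. Laforgue, S. Clémençon, F. d'Alché-Buc. Autoencoding any data through kernel autoencoders. *AISTATS*, 2019.

[4] M. Mohammadigohari, T. Borsani, G. Di Fatta. Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982.

[5] M. Ikeda, I. Ishikawa, Y. Sawano. Composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. arXiv:1911.11992.

[6] E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, J. A. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106.

[7] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.* 24, 2025.

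[8] M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.

[9] I. Ishikawa. Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems. arXiv:2105.04280.

[10] G. Bourdaud, M. Moussai, W. Sickel. Composition operators acting on Besov spaces on the real line. *Ann. Mat. Pura Appl.* 193, 2014.

[11] V. Paulsen, M. Raghupathi. *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge, 2016.

[12] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[13] P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.

[14] M. Schölpple, I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.

[15] L. Simon. Schauder estimates by scaling. *Calc. Var. PDE* 5, 1997.

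[16] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.

[17] S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

## A Proofs

We use two classical criteria. For noninteger $\beta>0$, a continuous function is locally $C^\beta$ if either of the following holds locally uniformly.

- Its uniform distance to polynomials of degree at most $\lfloor\beta\rfloor$, on balls of radius $\delta$, is $O(\delta^\beta)$ [16].
- Its differences of a fixed order $N>\beta$ and step $\delta$, in each coordinate direction, are $O(\delta^\beta)$ [17].

Both extend to Hilbert-valued maps by testing against unit vectors.

### Proof of Lemma 2.1

Suppose $\|P_f\|\le B$. Applying $P_f$ to $w(\langle w,w\rangle+\varepsilon)^{-1/2}$ and letting $\varepsilon\to0$ gives $\langle P_fw,P_fw\rangle\preceq B^2\langle w,w\rangle$. Conversely, this inequality implies $\|P_f\|\le B$. On finite sums, it says that $c^*Gc\succeq0$ for all $c\in\mathcal A^n$, where $G$ is the right side of (1) minus the left side.

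Testing with the columns of the negative part of $G$ shows that this condition, its trace version, and (1) are equivalent. The trace version says that $P_f$ has Hilbert norm at most $B$. The adjoint of $P_f$ is $C_f$ by the reproducing property. The closed graph theorem gives the inclusion criterion.

Finally, let $f_n\to f$ pointwise with $\|C_{f_n}\|\le B$. A subsequence of $g\circ f_n$ converges weakly, and its limit is $g\circ f$. Hence $\|g\circ f\|\le B\|g\|$. ∎

### Proof of Lemma 4.4

Fix $x\in V$. Since $E(x)$ is onto, $E(x)\mathcal G$ is open and dense. It suffices to prove that $E$ is Lipschitz near $f(x)$ for each $f\in\mathcal G$.

Choose $\varepsilon,B$ such that $\|C_{f'}\|\le B$ whenever $\|f'-f\|\le2\varepsilon$. For $y$ near $x$, the operators $E(y)$ have uniformly bounded right inverses. Hence there is an open ball $U$ about $f(x)$ such that, for all $y$ near $x$, each $b\in U$ equals $f'(y)$ for some $f'$ with $\|f'-f\|\le\varepsilon$.

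Let $\mathbb B$ be the closed unit ball of $V$. For $y\ne x$, write the ellipsoid
$$\{h(y)\mid h(x)=0,\ \|h\|\le1\}$$
as $S_y\mathbb B$. The matrix $S_y$ is invertible by two-point interpolation, and $\|S_y\|\le\|E(y)-E(x)\|\to0$ as $y\to x$.

Given $w\in\mathbb B$, choose $h$ with $\|h\|\le1$, $h(x)=0$, and $h(y)=S_yw$. For $g\in\mathcal H$, the map $g\circ(f'+\varepsilon h)-g\circ f'$ vanishes at $x$ and has norm at most $2B\|g\|$. Evaluating it at $y$ gives
$$g(b+\varepsilon S_yw)-g(b)\in2B\|g\|S_y\mathbb B\qquad(b\in U).$$

Take $y_n\to x$ with $S_{y_n}/\|S_{y_n}\|\to S\ne0$. Suppose $t>0$ and $b,b+tSw\in U$. Sum the last inclusion over $\lfloor t/(\varepsilon\|S_{y_n}\|)\rfloor$ consecutive steps and let $n\to\infty$. We obtain
$$g(b+tSw)-g(b)\in(2Bt/\varepsilon)\|g\|S\mathbb B.$$
If $Sw\ne0$, two-point interpolation makes the left side an arbitrary vector as $g$ varies. Thus $S$ is invertible. The inclusion now gives a Lipschitz bound on $U$ that is uniform over $\|g\|\le1$. ∎

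### Proof of Lemma 4.5

**The algebra.** Let $O$ be a dense open set on which $E$ is locally Lipschitz. By Rademacher's theorem for Hilbert-valued maps, $E$ is differentiable almost everywhere in $O$. Let $\mathfrak a(O)$ be the unital algebra generated by all $Dg(y)$, where $g\in\mathcal H$ and $y\in O$ is a differentiability point of $E$. Choose $O$ so that $\mathfrak a=\mathfrak a(O)$ has minimal dimension. Every dense open subset of $O$ then generates the same algebra.

Suppose that $\mathfrak a$ preserves a subspace $W$ with $0\ne W\ne V$. Take nonzero $w\in W$ and $\xi\perp W$. Then $\partial_w\langle\xi,g\rangle=0$ almost everywhere in $O$, for every $g$. All these locally Lipschitz functions are therefore constant on segments in $O$ parallel to $w$, which contradicts two-point interpolation.

So $\mathfrak a$ acts irreducibly. By the theorems of Wedderburn and Frobenius, it is the commutant of an algebra $\mathbb D$ as in Example 3.2.

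**Regular points are dense.** Let $x\in O$ be a differentiability point, and put
$$\mathfrak g_x=\{Dh(x)\mid h(x)=0\}\subset\mathfrak a.$$
Suppose $f\in\mathcal G$, and $y=f(x)\in O$ is a differentiability point. If $h(x)=0$ and $t$ is small, then $g\circ(f+th)-g\circ f$ belongs to $\mathcal H$. It vanishes at $x$ and has derivative $tDg(y)Dh(x)$ there.

Since $O\cap E(x)\mathcal G$ is dense and open, $\mathfrak g_x$ is a left ideal of $\mathfrak a$. The algebra $\mathfrak a$ is simple, so $\mathfrak g_x=\mathfrak ae$ for an idempotent $e$. Thus $x$ is regular unless $\mathfrak g_x$ annihilates a nonzero vector.

Fix $x_0\in O$ and a right inverse $R$ of $E(x_0)$. On a small closed ball $U\subset O$ about $x_0$, put
$$\widetilde E(x)=(E(x)R)^{-1}E(x).$$
This map is Lipschitz. It is injective, because $\ker E(x)$ determines $x$ by two-point interpolation. If $\mathfrak g_xv=0$, then $\partial_v\widetilde E(x)$ vanishes on $\ker E(x)$. It also vanishes on $RV$, since $\widetilde ER=I$. Hence $\partial_v\widetilde E(x)=0$.

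By Stone–Weierstrass, the identity of $U$ is uniformly approximated by maps $\Theta$ that are polynomials in finitely many scalar components of $\widetilde E$. For a sufficiently close approximation, Brouwer's theorem shows that $\Theta(U)$ contains a ball. By the area formula, $D\Theta$ is invertible on a set of positive measure. At almost all of these points $D\widetilde E$ exists and is injective, so they are regular.

**$E$ is $C^1$ on a ball.** Take a regular point $x$ and $f\in\mathcal G$ with $A=Df(x)$ invertible. Choose $h_b$ linear in $b\in V$ with $J_xh_b=(b,0)$, and put $f_b=f+h_b$. Uniformly for small $b$, the norms $\|C_{f_b}\|$ are bounded and
$$f_b(x+z)=f(x)+b+Az+o(|z|).$$
Since $E$ is Lipschitz near $f(x)$, identity (2) gives
$$E(f(x)+b+Az)=E(f(x)+b)+(DE(x)z)C_{f_b}+o(|z|),$$
again uniformly in $b$. The difference quotients of $E$ therefore converge uniformly near $f(x)$, so $E$ is $C^1$ there.

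**Propagation.** Suppose $E$ is $C^r$ on a ball, and let $q\in V$. Choose a regular point $x$ in the ball and a layer with jet $(q,I)$ at $x$. Every sufficiently close $f\in\mathcal G$ satisfies
$$f(y)=q,\qquad\det Df(y)\ne0\tag{4}$$
at some $y$ close to $x$. By the inverse function theorem and (2), $E=(E\circ f^{-1})C_f$ is $C^r$ near $q$.

In particular, $E$ is $C^1$ everywhere. By continuity, all $Dg(x)$ lie in $\mathfrak a$, and the regular points form an open set. ∎

### Proof of Lemma 4.6

We first prove a more general claim.

*For a regular point $x$, any $q\in V$, and an invertible $A\in\mathfrak a$, there are $f_1,f_2\in\mathcal G$ with $J_x(f_2\circ f_1)=(q,A)$.*

Choose $f\in\mathcal G$ and a regular $y$ as in (4), and put $M=Df(y)$. The maps $J_{y'}$ have right inverses depending continuously on $y'$ near $y$. Hence, for every $(y',M')\in V\times\mathfrak a$ near $(y,M)$, some $f_2\in\mathcal G$ has $J_{y'}f_2=(q,M')$.

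Since $J_x\mathcal G$ is dense in $V\times\mathfrak a$, we can choose $f_1\in\mathcal G$ with $J_xf_1$ close to $(y,M^{-1}A)$. Taking $y'=f_1(x)$ and $M'=A\,Df_1(x)^{-1}$ proves the claim. The case $x=q=p$ is the first assertion.

Now suppose that $E$ is not $C^\infty$. If $\mathbb D\ne\mathbb R$, all derivatives $Dg(x)$ commute with a fixed complex structure on $V$. Then $E$ is holomorphic, hence smooth. So $\mathfrak a=\operatorname{End}(V)$.

The adjugates of matrices of rank $m-1$ span $\operatorname{End}(V)$. Choose finitely many layers $u_i$ fixing $p$ such that each $Du_i(p)$ has rank $m-1$ and their adjugates span. There are a ball $U$ about $p$ and $\varepsilon>0$ such that, for every $x\in U$:

- the matrices $\operatorname{adj}Du_i(x)$ span $\operatorname{End}(V)$;
- if $\|f-u_i\|<\varepsilon$, then $f(x)$ is regular and $\operatorname{rank}Df(x)\ge m-1$.

We claim that some $h$ with $J_ph=0$ has $Dh(x)\ne0$ at some $x\in U$. Otherwise, every such $h$ vanishes on $U$. Fix $x\in U\setminus\{p\}$. Then $h(x)=\Lambda(J_ph)$ on $\mathcal H$ for a linear map $\Lambda$. Choose $h_b$ linear in $b$ with $h_b(p)=0$ and $h_b(x)=b$. For $f\in\mathcal G$, small $b$, and every $g$,
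$$g(f(x)+b)=\Lambda\big(g(f(p)),\,Dg(f(p))(Df(p)+Dh_b(p))\big).$$
The right side is affine in $b$. So $E$ is affine on a ball, and hence smooth everywhere by Lemma 4.5. This contradiction proves the claim.

For such $h$ and $x$, and for some $i$, the function $t\mapsto\det D(u_i+th)(x)$ has nonzero derivative at $0$. It is therefore nonzero for some small $t$, while $D(u_i+th)(p)$ still has rank $m-1$. Since $p$ is regular, a further small perturbation gives $f$ with
$$\|f-u_i\|<\varepsilon,\qquad\det Df(p)\det Df(x)<0.$$
These conditions are open, so we may take $f\in\mathcal G$.

There is now a point $x_*\in U$ with $\operatorname{rank}Df(x_*)=m-1$. By the first claim, we can precompose $f$ with a map sending $p$ to $x_*$, and postcompose it with a map sending $f(x_*)$ to $p$. Both derivatives can be arbitrary invertible matrices. Thus $\Sigma$ contains all matrices of rank $m-1$, and their products include all matrices of rank one. ∎

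### Proof of Lemma 4.7

Let $\mathcal H_n$ consist of the maps whose derivatives of order less than $n$ vanish at $p$. For $h\in\mathcal H_n$, let $h^{[n]}$ be its homogeneous Taylor term of degree $n$.

By Lemma 4.6, there is an admissible $F$ with $J_pF=(p,2I)$. The operator $C_F$ preserves $\mathcal H_n$, and $(C_F^lh)^{[n]}=2^{nl}h^{[n]}$. Since $h\mapsto h^{[n]}$ is bounded, it vanishes on $\mathcal H_n$ whenever $2^n>\|C_F\|$.

Let $n$ be the largest index for which it does not vanish. Regularity of $p$ gives $n\ge1$. Let $W\ne0$ be the span of the values of all $h^{[n]}$ with $h\in\mathcal H_n$.

Take $f\in\mathcal G$, $g\in\mathcal H$, and put $y=f(p)$. For small $h\in\mathcal H_n$, the map $g\circ(f+h)-g\circ f$ lies in $\mathcal H_n$, with Taylor term $Dg(y)h^{[n]}$. Such points $y$ are dense, so $W$ is $\mathfrak a$-invariant. Thus $W=V$.

For small $u\in\mathcal H_1$, the map
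$$g\circ(f+u+h)-g\circ(f+u)-g\circ(f+h)+g\circ f$$
lies in $\mathcal H_{n+1}$. Its Taylor term of degree $n+1$ is $D^2g(y)[Du(p)z,h^{[n]}(z)]$, which vanishes by maximality of $n$. For $z\ne0$, the vectors $Du(p)z$ span $\mathfrak az=V$. Since $W=V$, we obtain $D^2g(y)=0$.

By density, every $g$ is affine. Finally, $J_p\mathcal H=V\times\mathfrak a$ gives $\mathcal H=\operatorname{Aff}_{\mathbb D}$. ∎

### Proof of Lemma 4.8

**Choice of scales.** By Lemma 4.5, there is $r\ge2$ such that $E$ is not $C^r$ on any ball. Put $\gamma=r+1/2$ and
$$\Omega_E(x,\delta)=\inf_{\deg Q\le r}\ \sup_{|y-x|\le\delta}\|E(y)-Q(y)\|.$$
Given $n$, let $\rho(x)=1/n-|x-p|$, and consider
$$M_\varepsilon=\sup_{x,\ 0<\delta\le\rho(x)/2}\frac{\rho(x)^\gamma\,\Omega_E(x,\delta)}{\delta^\gamma+\varepsilon\delta}.$$
This is finite for $\varepsilon>0$, because $\Omega_E(x,\delta)\le K\delta$, where $K$ is a Lipschitz constant of $E$ on the unit ball about $p$. It tends to infinity as $\varepsilon\to0$, since otherwise $E$ would be $C^\gamma$ near $p$.

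Choose $\varepsilon$ with $M_\varepsilon\ge n$, and choose $(x_n,\delta_n)$ attaining at least half of the supremum. Then $x_n\to p$, $\delta_n\to0$, and $R_n:=\rho(x_n)/(4\delta_n)\to\infty$. For $|z|\le R_n$ and $0<t\le R_n$, near-maximality gives
$$\Omega_E(x_n+\delta_nz,t\delta_n)\le2^{\gamma+1}\max(t,t^\gamma)\,\Omega_E(x_n,\delta_n).$$

Set $T=DE(p)$ and $\tau_n=\Omega_E(x_n,\delta_n)/\delta_n>0$. Write
$$\Psi_n(z):=\frac{E(x_n+\delta_nz)-E(x_n)}{\delta_n}=Q_n(z)+\tau_n\Phi_n(z),$$
where $\deg Q_n\le r$ and $\|\Phi_n\|\le2$ on the unit ball. Since $E$ is $C^1$, we have $\tau_n\to0$ and $\Psi_n(z)\to Tz$ locally uniformly. Thus $Q_n\to T$ coefficientwise. Moreover,
$$\Omega_{\Phi_n}(0,1)=1,\qquad\Omega_{\Phi_n}(z,t)\le C\max(t,t^\gamma)\quad(|z|,t\le R_n).\tag{5}$$

**The limit.** Compare near-best polynomials for $\Phi_n$ on the balls of radius $2^j$ about $0$, starting with the zero polynomial. By (5), consecutive ones differ by $O(2^{j\gamma})$ on the smaller ball. They therefore differ by $O(2^{j\gamma}2^{(l-j)r})$ on the ball of radius $2^l$, for $l>j$. Summing over $j$ and using $\gamma>r$ gives
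$$\|\Phi_n(z)\|\le C(1+|z|)^\gamma\qquad(|z|\le R_n/2).$$

Next use the balls of radius $2^{-j}$ about a point $z$ in a fixed compact set. Consecutive polynomials differ by $O(2^{-j})$, so their gradients differ by $O(1)$. Summing shows that the oscillation of $\Phi_n$ on the ball of radius $2^{-l}$ is $O((l+1)2^{-l})$.

Thus the $\Phi_n$ are locally bounded and equicontinuous. Along a subsequence, $\langle\Phi_n(z),\Phi_n(z')\rangle$ converges locally uniformly. The limit is a positive definite kernel, so it equals $\langle\Phi(z),\Phi(z')\rangle$ for a continuous Hilbert-valued map $\Phi$.

If $\Phi$ were a polynomial, its growth would force $\deg\Phi\le r$. Lagrange interpolation would give $\Phi=\sum_i\ell_i\Phi(z_i)$ for fixed nodes $z_i$ and scalar polynomials $\ell_i$ of degree at most $r$. Then $\|\Phi_n-\sum_i\ell_i\Phi_n(z_i)\|\to0$ uniformly on the unit ball, contradicting (5).

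**The action of $\Sigma$.** Let $A=DF(p)\in\Sigma$. Write $F=f\circ F'$, where $f\in\mathcal G$ and $F'$ is a possibly empty composition of stable layers.

Fix $b\in V$. Since $E$ has bounded right inverses near $F'(p)$, there are $h_n\to0$ such that $F_n=(f+h_n)\circ F'$ sends $x_n$ to $x_n+\delta_nb$. We have $F_n\to F$ in $\mathcal H$. By stability, $\limsup_n\|C_{F_n}\|\le B$ with $B$ independent of $b$.

Since $F_n(x)=E(x)F_n$, we have $F_n(x_n+\delta_nz)=x_n+\delta_nG_n(z)$, where
$$G_n(z)=b+\Psi_n(z)F_n\longrightarrow Az+b.$$
By (2), the difference $\Psi_n(G_n(z))-\Psi_n(z)C_{F_n}$ is independent of $z$. Equicontinuity of $\Phi_n$ and the convergence $DQ_n\to T$ give, for fixed $z$,
$$\Psi_n(G_n(z))=Q_n\big(b+Q_n(z)F_n\big)+\tau_nT\big(\Phi_n(z)F_n\big)+\tau_n\Phi_n(Az+b)+o(\tau_n).$$

The first term on the right is a polynomial of degree at most $N=r^2$. Let $\mu$ annihilate all such polynomials, and put $X_n=\int\Phi_n\,d\mu$. Integrating and dividing by $\tau_n$ yields
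$$\int\Phi_n(Az+b)\,d\mu(z)=X_nC_{F_n}-T(X_nF_n)+o(1).$$
Taking norms and limits proves (3) with $B_A=B+\|T\|\|F\|$. ∎

### Proof of Lemma 4.9

Fix $v\ne0$ and put $Y=\Delta_v^{N+1}\Phi$. Let $A$ be the identity, or a matrix $A_wz=\langle z,w\rangle v$ with $\langle v,w\rangle=1$. Since $Av=v$, inequality (3) gives
$$\Big\|\sum_ic_iY(Az_i+b)\Big\|\le B_A\Big\|\sum_ic_iY(z_i+b')\Big\|\tag{6}$$
for all real $c_i$ and all $z_i,b,b'\in V$. The case $A=I$ shows that $Y$ is bounded and uniformly continuous.

Let $\mathsf M$ be a translation-invariant mean on the bounded functions on $V$. The function
$$\kappa(z)=\mathsf M_b\langle Y(z+b),Y(b)\rangle$$
is continuous, even, and positive definite. By Bochner's theorem, it is the Fourier transform of a finite positive measure $\sigma$.

Square (6) and average over $b$ and $b'$. This shows that $B_A^2\kappa(z)-\kappa(Az)$ is positive definite. Hence the image of $\sigma$ under $A^{\mathsf T}$ is at most $B_A^2\sigma$. Since $A_w^{\mathsf T}\xi=\langle\xi,v\rangle w$, we obtain
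$$\sigma\{\xi\mid\langle\xi,v\rangle\ne0\}\le B_{A_w}^2\,\sigma(\mathbb Rw\setminus\{0\}).$$

For $m\ge2$, these punctured lines form an uncountable disjoint family. One of them has measure zero, so $\sigma$ is supported on $v^\perp$. Therefore
$$\mathsf M_b\|\Delta_vY(b)\|^2=2\kappa(0)-2\kappa(v)=0.$$
By (6) with $A=I$, it follows that $\Delta_vY=0$ everywhere.

Thus $\Delta_v^{N+2}\Phi=0$ for every $v$. By Fréchet's theorem on this functional equation, the continuous map $\Phi$ is a polynomial. ∎

### Proof of Theorem 4.1

Condition 4 clearly implies condition 1, which implies condition 2 by the closed graph theorem. The admissible layers form a countable union of closed sets $\{\|C_f\|\le n\}$. Under condition 2, Baire's theorem gives one of these sets an interior point in every ball. This proves condition 3.

Assume condition 3. If $E$ were not $C^\infty$, Lemmas 4.6 and 4.8 would contradict Lemma 4.9. So $E$ is $C^\infty$, and Lemma 4.7 gives condition 4. ∎

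### Proof of Theorem 5.1

Put $m=m_0$. Take a noninteger $\beta$ with $0<\beta<\nu(k_1)+(m-1)/2$. If there is none, the claim is trivial. Let $\alpha=\beta-(m-1)/2$, and let $N>\beta$ be an integer.

Since $-m/2<\alpha<\nu(k_1)$, there is a ball $U$ such that
$$\int|\xi|^{2\alpha}\|\widehat{\chi\phi_1}(\xi)\|^2\,d\xi<\infty\qquad\text{for all }\chi\in C_c^\infty(U).\tag{7}$$
Translate coordinates so that $U$ is centered at $0$.

Fix a nonzero $v\in\mathcal A_1$ and a ball $O\subset\mathcal A_1$. Let $B(w,b)$ be the least constant such that
$$\Big\|\sum_ic_i\phi_2(b+\langle x_i,w\rangle v)\Big\|\le B(w,b)\Big\|\sum_ic_i\phi_1(x_i)\Big\|$$
for all $x_i\in U$ and real $c_i$. It is finite by hypothesis, and it is lower semicontinuous. By Baire's theorem, it is at most some $B_0$ on a product of balls $W\times O'$ with $O'\subset O$. After shrinking $W$ and rotating coordinates, its center is $\lambda e_1$ with $\lambda>0$.

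Write $x=(x_1,x')$. Take $\chi=\chi_1(x_1)\chi_2(x')$ supported in $U$, with $\chi_1=1$ near $0$ and $\int\chi_2=1$. Define
$$R_\eta(t)=\int(\chi\phi_1)(t-\langle\eta,x'\rangle,x')\,dx'.$$
When $m=1$, the variables $x'$ and $\eta$ are absent. For small $\eta$ and $t$, this is an average of $\phi_1$ over the hyperplane $x_1+\langle\eta,x'\rangle=t$.

The affine map $x\mapsto b+\lambda(x_1+\langle\eta,x'\rangle-t)v$ sends the hyperplane with parameter $t+l\delta$ to the point $b+l\lambda\delta v$. Hence there is $\varepsilon>0$ such that
$$\|\Delta^N_{\lambda\delta v}\phi_2(b)\|\le B_0\|\Delta_\delta^NR_\eta(t)\|$$
whenever $|\eta|,|t|,|\delta|\le\varepsilon$ and $b$ lies in the ball concentric with $O'$ of half the radius.

The Fourier transform of $R_\eta$ is $\rho\mapsto\widehat{\chi\phi_1}(\rho,\rho\eta)$. Square the last inequality and integrate over $t$ and $\eta$. Plancherel's theorem and $|e^{i\delta\rho}-1|^N\le C|\delta\rho|^\beta$ give
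$$\|\Delta^N_{\lambda\delta v}\phi_2(b)\|^2\le C|\delta|^{2\beta}\int_{|\eta|\le\varepsilon}\int_{\mathbb R}|\rho|^{2\beta}\|\widehat{\chi\phi_1}(\rho,\rho\eta)\|^2\,d\rho\,d\eta.$$
The substitution $\xi=(\rho,\rho\eta)$ has Jacobian $|\rho|^{m-1}$, and $|\xi|$ is comparable to $|\rho|$. Thus the integral is finite by (7).

Repeat the argument for a basis of vectors $v$, shrinking $O$ each time. The coordinate difference criterion shows that $\phi_2$ is $C^\beta$ on a ball. Taking the supremum over $\beta$ finishes the proof. ∎

### Proof of Theorem 5.2

Necessity follows from Theorem 5.1. For sufficiency, we use the following case of [10]:

*If $s>\max(3/2,m_0/2)$, $\psi\in H^s_{\mathrm{loc}}(\mathbb R)$, and $\psi(0)=0$, then $\psi\circ u\in H^s(\mathbb R^{m_0})$ for every real $u\in H^s(\mathbb R^{m_0})$.*

We first make this uniform. Let $\Gamma$ be the space of $\psi$ with $\psi(0)=0$ and $\|\psi\|_\Gamma=\|\psi'\|_{H^{s-1}}<\infty$. Let $K(u)$ be the norm of $\psi\mapsto\psi\circ u$ from $\Gamma$ to $H^s$. It is finite by the closed graph theorem. It is also translation invariant and lower semicontinuous.

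If $K$ were unbounded near $0$, there would be $u_i\in C_c^\infty$ with $\|u_i\|_{H^s}\le2^{-i}$ and $K(u_i)\to\infty$. Translate them to have well separated supports, and put $u=\sum_iu_i$. Multiplying $\psi\circ u$ by cutoffs with uniformly bounded derivatives gives $K(u_i)\le CK(u)$, a contradiction.

For $\lambda\ge1$, we have $\|\psi(\lambda\,\cdot)\|_\Gamma\le\lambda^{s-1/2}\|\psi\|_\Gamma$. Rescaling $u$ into a small ball therefore gives
$$K(u)\le C(1+\|u\|_{H^s})^{s-1/2}.\tag{8}$$

Now let $g$ be a real Schwartz function on $\mathbb R^{m_1}$. Fourier inversion in polar coordinates gives
$$g(y)-g(0)=\int_{S^{m_1-1}}\psi_\theta(\langle\theta,y\rangle)\,d\theta,\qquad
\psi_\theta(t)=c\operatorname{Re}\int_0^\infty\widehat g(\rho\theta)(e^{i\rho t}-1)\rho^{m_1-1}\,d\rho.$$
By Plancherel's theorem,
$$\int\|\psi_\theta\|_\Gamma^2\,d\theta\le C\int|\widehat g(\xi)|^2|\xi|^{m_1+1}(1+|\xi|^2)^{s-1}\,d\xi\le C\|g\|^2_{H^{s+(m_1-1)/2}}.$$

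For $u\in H^s(\mathbb R^{m_0};\mathbb R^{m_1})$, apply (8) to each $\langle\theta,u\rangle$ and integrate over $\theta$. This gives
$$\|g\circ u-g(0)\|_{H^s}\le C(1+\|u\|_{H^s})^{s-1/2}\|g\|_{H^{s+(m_1-1)/2}}.$$
The estimate extends by density to every $g\in H^{s+(m_1-1)/2}$.

A general layer is $f=a+u$ with $a$ constant. Translation by $a$ preserves the Sobolev norm of $g$, and that norm bounds $|g(a)|$. Constant outer functions are unchanged by composition.

Finally, the hypothesis $\nu_2\ge\nu_1+(m_0-1)/2$ is exactly $\nu_2+m_1/2\ge s+(m_1-1)/2$. Thus the scalar composition operator satisfies the stated bound. By (1), its norm equals $\|P_f\|$. ∎
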